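# Tight Bifactor Approximation Bounds for the Euclidean k-Level Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $(a,b)$-approximation algorithm for the $k$-level facility location problem pays at most $a$ times the opening cost plus $b$ times the connection cost of any feasible solution. The path reduction of Ageev, Ye, and Zhang guarantees no $b$ below 3, however large $a$ is. We ask how small $b$ can be when $a$ is a constant and the number of levels is unbounded. We answer this for Euclidean instances of arbitrary dimension: unless $P=NP$, the best connection factor attainable in polynomial time is $1+\Theta(1/\sqrt{\log a})$ for $a\ge 2$. The upper bound is achieved by a combinatorial algorithm that replaces single paths with chains of a bounded number of segments. The lower bound uses Bourgain's embedding of trees. We also show that on Euclidean instances the algorithm of Ageev, Ye, and Zhang, with different parameters, has approximation ratio 2.563 for every $k$. The best published ratio valid for all $k$ is 3.

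## 1 Introduction

An instance of the $k$-level facility location problem ($k$-LFLP) consists of a set $D$ of demand sites, disjoint sets $\mathcal F_1,\dots,\mathcal F_k$ of facilities with opening costs $f_i\ge0$, and a metric $c$ on all these points. A solution $SOL$ opens a set $X$ of facilities and gives each $j\in D$ a service path $\varphi(j)=(i_1(j),\dots,i_k(j))$ with $i_t(j)\in X\cap\mathcal F_t$. One seeks to minimize $F^{SOL}+C^{SOL}$, where

$$F^{SOL}=\sum_{i\in X}f_i,\qquad C^{SOL}=\sum_{j\in D}\Big(c(j,i_1(j))+\sum_{t=2}^k c(i_{t-1}(j),i_t(j))\Big).$$

We study the *Euclidean* case, in which the points lie in $\mathbb R^d$ and $c(x,y)=\|x-y\|_2$. Both $k$ and $d$ are part of the input. As in [3], an *$(a,b)$-approximation algorithm* runs in polynomial time and returns a solution of cost at most $aF^{SOL}+bC^{SOL}$ for every solution $SOL$.

For $k=1$, the uncapacitated facility location problem (UFLP), the attainable pairs are known in general metrics. For $a\ge1$, no $b<1+2e^{-a}$ is possible under a standard complexity assumption [10, 14]. This curve is attained by Hajiaghayi, Mahdian, and Mirrokni [11], building on [21]. Lee and Shin [16] showed that one can go slightly below the curve in Euclidean space.

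For arbitrary $k$, the best published ratio is the factor 3 of Aardal, Chudak, and Shmoys [1], and we know of no published improvement for Euclidean instances. Krishnaswamy and Sviridenko [15] proved a lower bound of 1.61. Better ratios for fixed $k$ were obtained by Zhang [22], Byrka and Rybicki [6], and Byrka, Li, and Rybicki [5]. The ratios in [5, 6] tend to 3 as $k$ grows.

Ageev, Ye, and Zhang [3], refining the path reduction of Ageev [2], showed that a guarantee $(a,b)$ for UFLP gives a guarantee $(a,3b)$ for $k$-LFLP. This led to a combinatorial 3.27-approximation algorithm. Their recursive algorithm lowers the multiplier 3 to $3-2^{2-k}$. The multiplier comes from replacing each service tree by a single path, and no increase of $a$ removes it. This raises a question that does not seem to have been considered. *Can an opening factor independent of $k$ bring the connection factor close to 1, and if so, at what rate?*

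In this paper we determine the rate for Euclidean instances.

First, for every fixed integer $M\ge10$ we give a combinatorial $(4^{M^2},\,1+11/M)$-approximation algorithm. The underlying fact is that a curve in Euclidean space is nearly straight at most scales. Consequently a service tree with any number of levels can be replaced, at a small loss in connection cost, by a structure of bounded height. The constants and the degree of the running time are large, so the interest of this result is asymptotic.

Then we prove that, for some absolute constant $c_0>0$ and every fixed $a\ge2$, the guarantee $(a,\,1+c_0/\sqrt{\log a})$ is NP-hard to achieve on Euclidean instances. Thus, unless $P=NP$, the opening factor needed for connection factor $1+\varepsilon$ is $2^{\Theta(1/\varepsilon^2)}$, whereas $\ln(2/\varepsilon)$ suffices for one level. The proof also shows that in general metrics no constant opening factor suffices when $\varepsilon$ is small.

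Finally, we return to the ordinary approximation ratio and show that the path reduction algorithm of [3], suitably tuned, achieves 2.563 on all Euclidean instances.

## 2 The segment reduction algorithm

This section generalizes the parameterized path reduction of [3] and gives a greedy procedure for the reduced problem.

### 2.1 Definitions and notation

Let $n=|D|$ and let $m$ be the number of facilities. We treat distances as exactly computable; rounding them changes the guarantees by an arbitrarily small amount.

A *segment* is a sequence $p=(i_s,\dots,i_t)$ of facilities on consecutive levels $s,\dots,t$. We write $c(p)$ for its length and $f(p)$ for its opening cost. A *path* is a segment with $s=1$ and $t=k$. For a path $p$ put $c(j,p)=c(j,i_1)+c(p)$. For a set $R$ of paths, let $f(R)$ be the cost of the facilities lying on them, and let
$$C(R)=\sum_{j\in D}\min_{p\in R}c(j,p).$$

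Throughout this section, $M\ge10$ is a fixed integer, $\varepsilon=1/M$, and $h=M^22^{M^2}$.

**Definition.** A *chain* is a sequence of at most $h$ segments such that the first one ends on level $k$ and each later one ends on the level just below the start of its predecessor. A chain is *complete* if it reaches level 1, and we then also regard it as a path. The *price* $\pi(q)$ of a chain $q$ is the opening cost of its last segment; the empty chain has price 0. For a set $Q$ of complete chains, $P(Q)$ is the total price of all distinct prefixes of members of $Q$, including the members themselves.

Ordered by the prefix relation, the chains form a rooted tree of height at most $h$. The path reduction corresponds to height 1.

### 2.2 Parameterized segment reduction

**Segment reduction with parameter $\alpha>0$.** For each pair of facilities $u,v$ that can be joined by a segment and each $t\in\{1,\dots,n\}$, find a segment $p(u,v,t)$ from $u$ to $v$ minimizing $\alpha f(p)+t\,c(p)$. This is a shortest path computation. Call a chain *canonical* if it consists of such segments. There are at most $(m^2n+1)^h$ canonical chains.

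**Theorem 1.** *For every solution $SOL$ of a Euclidean instance there is a set $Q$ of complete canonical chains with*
$$\alpha P(Q)+C(Q)\le \alpha(2M+1)F^{SOL}+(1+10\varepsilon)C^{SOL}.$$

The proof uses two lemmas. The first is a consequence of Lemma 3 in [3].

**Lemma 1** ([3]). *Every solution can be replaced, with no increase in either its opening cost or its connection cost, by one whose service paths form disjoint trees rooted on level $k$.* □

**Lemma 2.** *Let $T$ be one such tree in a Euclidean instance. Let $f(T)$ be its opening cost and $J$ the set of sites it serves, and put $d_j=c(j,\varphi(j))$. There are complete chains $q_j$, $j\in J$, such that*
$$P(\{q_j:j\in J\})\le(2M+1)f(T),\qquad \sum_{j\in J}c(j,q_j)\le(1+10\varepsilon)\sum_{j\in J}d_j.$$

*Proof of Theorem 1.* Apply Lemma 1, and then apply Lemma 2 to each tree. The quantity $\alpha P(\{q_j\})+\sum_j c(j,q_j)$ satisfies the required bound.

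Consider a nonempty chain that is a prefix of $q_j$ for exactly $t\ge 1$ sites $j$. Its last segment $p$, running from $u$ to $v$, contributes $\alpha f(p)+t\,c(p)$ to this quantity. Replace $p$ by $p(u,v,t)$, and do this for all prefixes simultaneously. No contribution increases. The edges outside the segments depend only on endpoints and are unchanged. If two prefixes become equal, $P$ can only decrease. □

For Lemma 2 we need to quantify the straightness of a curve. The following telescoping argument is the one used to prove Markov convexity [17, 20].

**Lemma 3.** *Let $\gamma:\mathbb R\to\mathbb R^d$ be 1-Lipschitz and constant on each of $(-\infty,0]$ and $[\ell,\infty)$. Put $\Delta_\tau(t)=\|\gamma(t+\tau)-2\gamma(t)+\gamma(t-\tau)\|$. If $\tau_r=2^{-r}\tau_0>0$, then*
$$\sum_{r\ge0}\tau_r^{-2}\int_{\mathbb R}\Delta_{\tau_r}(t)^2\,dt\le4\ell.$$

*Proof.* Let $A(\tau)=\tau^{-2}\int\|\gamma(t+\tau)-\gamma(t)\|^2dt$. The norm under the integral is at most the length of $[t,t+\tau]\cap[0,\ell]$. This length is at most $\tau$ and has integral $\tau\ell$, so $0\le A(\tau)\le\ell$. The parallelogram law, applied to $\gamma(t+\tau)-\gamma(t)$ and $\gamma(t)-\gamma(t-\tau)$, gives
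$$\tau^{-2}\int\Delta_\tau(t)^2dt=4A(\tau)-4A(2\tau).$$
The sum therefore telescopes. □

*Proof of Lemma 2.* Attach the sites of $J$ to $T$ as leaves. The *depth* of a node is the length of its tree path to the root $u$, so $j$ has depth $d_j$. Let $j^*$ have the least depth $L$ in $J$. If $L=0$, give every site the one-segment chain $\varphi(j^*)$, and we are done. Assume $L>0$, and call $j$ *near* if $d_j\le ML$.

*Cutting the tree.* Choose $r\in\{0,\dots,M^2-1\}$ uniformly and put $\tau=2^{-r}\varepsilon L$. Then choose $\sigma\in(0,\tau)$ uniformly and put $t_i=i\tau-\sigma$ for $i\in\mathbb Z$. Almost surely no node has depth equal to any $t_i$. *Slab $i$* consists of the nodes with depth in $(t_i,t_{i+1})$. If a near site $j$ lies in slab $I_j$, then
$$(I_j+1)\tau\le d_j+2\tau\le(1+2\varepsilon)d_j,\qquad I_j+1\le M^22^{M^2-1}+2\le h.\tag{1}$$

Let $\gamma_j:[0,d_j]\to\mathbb R^d$ traverse the polygonal route from $u$ to $j$ at unit speed, and extend it by constants to $\mathbb R$. Put
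$$\xi_i(j)=\|\gamma_j(t_{i+1})-2\gamma_j(t_i)+\gamma_j(t_{i-1})\|\le2\tau.$$
For fixed $r$, the expectation of $\sum_i\xi_i(j)$ is $\tau^{-1}\int\Delta_\tau$, where $\Delta_\tau$ is formed from $\gamma_j$ and vanishes outside $[-\tau,d_j+\tau]$. By the Cauchy–Schwarz inequality and Lemma 3,
$$\mathbb E\sum_i\xi_i(j)\le\sqrt{(1+2\varepsilon)d_j}\cdot\sqrt{4d_j/M^2}\le3\varepsilon d_j.\tag{2}$$

*Choosing leaders.* Let $\ell_i(j)$ be the number of facilities of $\varphi(j)$ with depth greater than $t_i$. These occupy levels $1,\dots,\ell_i(j)$.

For $i\ge0$, divide the near sites with $I_j\ge i$ into *$i$-groups* according to the first node of depth greater than $t_i$ on their route from the root. Members of one $i$-group have the same value of $\ell_i$, and their curves agree on $(-\infty,t_i]$. Divide each $i$-group into at most $2M+1$ *$i$-classes* according to $\lfloor\xi_i(j)/(\varepsilon\tau)\rfloor$. In each $i$-class choose as *leader* a member with the least value of $\ell_{i+1}$.

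Write $j_i$ for the leader of the $i$-class of $j$. The point $2\gamma_j(t_i)-\gamma_j(t_{i-1})$ is the same for $j$ and $j_i$. Hence
$$\|\gamma_j(t_{i+1})-\gamma_{j_i}(t_{i+1})\|\le\xi_i(j)+\xi_i(j_i)\le2\xi_i(j)+\varepsilon\tau.\tag{3}$$

*Building the chains.* For a near site $j$, put $\lambda_0=k$ and
$$\lambda_{i+1}=\min\{\lambda_i,\ell_{i+1}(j_i)\}\qquad(0\le i\le I_j).$$
The *$i$-th piece* of $j$ is the part of $\varphi(j_i)$ on levels $\lambda_{i+1}+1,\dots,\lambda_i$; it may be empty.

By the choice of leaders, $\lambda_i\le\ell_i(j)$ for all $i\le I_j+1$. Since $\ell_i(j)=\ell_i(j_i)$, the $i$-th piece lies in slab $i$. Moreover $\lambda_{I_j+1}=0$. By (1), the nonempty pieces form a complete chain $q_j$. Every site that is not near receives the chain $q_{j^*}$.

*The price.* The $i$-group of $j$ determines its $i'$-class for all $i'<i$. So the prefix formed by pieces $0,\dots,i$ depends only on the $i$-class of $j$. All near sites whose routes pass through a given facility of slab $i$ belong to one $i$-group. That facility therefore occurs in the last segment of at most $2M+1$ distinct prefixes. This proves the first inequality for every outcome of the random choices.

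*The connection cost.* Let $j$ be near. Start at $j=\gamma_j(t_{I_j+1})$. For $i=I_j,\dots,0$, go straight from $\gamma_j(t_{i+1})$ to $\gamma_{j_i}(t_{i+1})$, and then follow $\gamma_{j_i}$ back to $\gamma_{j_i}(t_i)=\gamma_j(t_i)$. This walk visits the facilities of $q_j$ in the order of their levels. By the triangle inequality and (3),
$$c(j,q_j)\le\sum_{i=0}^{I_j}\big((1+\varepsilon)\tau+2\xi_i(j)\big).$$
With (1) and (2) this gives
$$\mathbb E\,c(j,q_j)\le\big((1+\varepsilon)(1+2\varepsilon)+6\varepsilon\big)d_j\le(1+10\varepsilon)d_j.$$
In particular $\mathbb E\,c(j^*,q_{j^*})\le2L$. If $j$ is not near, then $c(j,j^*)\le d_j+L$, so $\mathbb E\,c(j,q_j)\le d_j+3L\le(1+3\varepsilon)d_j$. Hence some outcome satisfies the second inequality. □

### 2.3 Algorithm Segment Reduction&Scan

The algorithm maintains a nonempty set $R$ of paths and improves it by depth-first passes over the tree of canonical chains. It combines the ideas of greedy augmentation [10, 19, 22] and of the recursive greedy method for trees of bounded height [7]. Each pass has a parameter $\theta>0$.

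**Procedure Scan$(q)$:**

1. Record the current set $R$ as $R_q$.
2. If $q$ is complete, add it to $R$. Otherwise call Scan$(q')$ in turn for each canonical chain $q'$ that extends $q$ by one segment.
3. If $C(R_q)-C(R)<\theta\pi(q)$, *undo* the call by setting $R:=R_q$.

**Algorithm Segment Reduction&Scan:**

1. Perform the segment reduction with $\alpha=Mh$.
2. Run the 3.27-approximation algorithm of [3] on a copy of the instance in which all distances are multiplied by $2^{-M}$. Let $R$ be the set of its service paths.
3. For $i=M,M-1,\dots,0$, call Scan on the empty chain with $\theta=2^ih$.
4. Open the facilities on the paths of $R$, and give each site its best path in $R$.

**Theorem 2.** *For every fixed integer $M\ge10$, Segment Reduction&Scan is a $(4^{M^2},\,1+11/M)$-approximation algorithm for Euclidean $k$-LFLP, with $k$ and the dimension arbitrary. Given the distances, it runs in time $(mn)^{O(h)}$.*

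The effect of one pass is described by the next lemma.

**Lemma 4.** *Suppose that a pass with parameter $\theta$ turns $R'$ into $R''$. Then*

(i) $\theta\,(f(R'')-f(R'))\le h\,(C(R')-C(R''))$;

(ii) $C(R'')\le C(Q)+\theta P(Q)$ *for every nonempty set $Q$ of complete canonical chains.*

*Proof of Theorem 2.* Each pass visits each canonical chain once, which gives the running time.

Fix a solution $SOL$ and take $Q$ from Theorem 1. Let $F_0$ and $C_{M+1}$ be the values of $f(R)$ and $C(R)$ after step 2, measured in the original instance. Let $C_i$ be the value of $C(R)$ after the pass with $\theta=2^ih$. By Lemma 4(i), the output costs at most
$$F_0+\sum_{i=0}^M2^{-i}(C_{i+1}-C_i)+C_0=\big(F_0+2^{-M}C_{M+1}\big)+\sum_{i=1}^M2^{-i}C_i.$$
The term in parentheses is at most $3.27(F^{SOL}+2^{-M}C^{SOL})$. By Lemma 4(ii), the last sum is at most $C(Q)+MhP(Q)$. By Theorem 1 the total is at most
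$$\big(3.27+Mh(2M+1)\big)F^{SOL}+\big(1+10/M+3.27\cdot2^{-M}\big)C^{SOL}.$$
For $M\ge10$ the two coefficients are less than $4^{M^2}$ and $1+11/M$. □

*Proof of Lemma 4.* Every call ends with a superset of the set with which it began.

(i) Say that a chain *survives* if the call of none of its prefixes, including itself, is undone. Every path in $R''\setminus R'$ comes from a surviving complete chain. So $f(R'')-f(R')$ is at most the total price of the surviving chains.

Fix $s\in\{1,\dots,h\}$. The calls of the surviving chains with $s$ segments occupy disjoint time intervals, and no path present at the end of such a call is removed later. The decreases of $C(R)$ over these calls thus sum to at most $C(R')-C(R'')$. Each decrease is at least $\theta$ times the price of the chain. Summing over $s$ gives (i).

(ii) Put $G(Q\mid R)=C(R)-C(R\cup Q)$. Looking at one site at a time shows that $G$ is subadditive in $Q$ and nonincreasing in $R$. Let $Q_q$ be the set of members of $Q$ with prefix $q$. Let $P_q$ be the total price of those prefixes of members of $Q_q$ that extend or equal $q$. We show by induction from the leaves that
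$$G(Q_q\mid R)\le\theta P_q\quad\text{when Scan}(q)\text{ ends}.\tag{4}$$

We may assume $Q_q\ne\emptyset$. Let $\bar R$ be the current set just before step 3 of Scan$(q)$. Then
$$G(Q_q\mid\bar R)\le\theta(P_q-\pi(q)).$$
Indeed, if $q$ is complete, both sides vanish. Otherwise this follows from (4) for the children of $q$ and the two properties of $G$.

If the call is not undone, (4) follows at once. If it is undone, then
$$G(Q_q\mid R_q)\le C(R_q)-C(\bar R)+G(Q_q\mid\bar R)\le\theta P_q.$$
For the empty chain, (4) gives $C(R'')\le C(R''\cup Q)+\theta P(Q)$, which implies (ii). □

## 3 The matching lower bound

The opening factor in Theorem 2 is exponential in $1/\varepsilon^2$. In this section we show that this is unavoidable.

**Theorem 3.** *Let $a\ge1$ be an integer and let $K=512a$. Unless $P=NP$, Euclidean $k$-LFLP with $k=K^2+2$ and unrestricted dimension has no $(a,b)$-approximation algorithm with*
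$$b=1+\frac1{1200\sqrt{\ln K}}.$$

Let $\beta(a)$ be the infimum of all $b$ for which Euclidean $k$-LFLP, with $k$ and the dimension in the input, has an $(a,b)$-approximation algorithm.

**Corollary 1.** *If $P\ne NP$, there are absolute constants $c_0,c_1>0$ such that for all $a\ge2$,*
$$1+\frac{c_0}{\sqrt{\log a}}\le\beta(a)\le1+\frac{c_1}{\sqrt{\log a}}.$$

*Proof.* For the lower bound, apply Theorem 3 to $\lceil a\rceil$. For the upper bound with $a\ge4^{100}$, apply Theorem 2 with $M=\lfloor\sqrt{\log_4a}\rfloor$. Smaller values of $a$ are covered by the $(1.11,\,5.34)$ guarantee of [3]. □

### 3.1 Definitions and high level description

We compose a coverage instance with itself $K$ times. Recursive constructions of this kind were used for the group Steiner problem in [12, 13] and for $k$-LFLP in [15]. The result is a tree in which, on a negative instance, a cheap solution forces half of the sites to change branches. We place this tree in Euclidean space by the map of Bourgain [4]. A tree of height $N$ then has routes of length $O(N\sqrt{\log N})$, while the forced changes cost $\Omega(N)$.

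The starting point is Feige's coverage theorem [8], in the form given by Feige, Lovász, and Tetali [9].

**Lemma 5** ([8, 9]). *Fix $\eta>0$. Given a set $U$, an integer $\kappa$, and a family $\mathcal A$ of subsets of $U$, each of size $|U|/\kappa$, it is NP-hard to distinguish between the following cases.*

*Yes: some $\kappa$ members of $\mathcal A$ cover $U$.*

*No: every subfamily $\mathcal B\subseteq\mathcal A$ leaves uncovered at least a fraction $e^{-|\mathcal B|/\kappa}-\eta$ of $U$.*

In [9] the bound is written as $(1-1/\kappa)^{|\mathcal B|}-\eta$, for $|\mathcal B|$ up to an arbitrary constant multiple of $\kappa$. The form above follows because instances with bounded $\kappa$ can be decided by enumeration, and the bound is vacuous for $|\mathcal B|\ge\kappa\ln(1/\eta)$.

Put $N=K^2$ and take such an instance with $\eta=1/(4K)$. We may assume that $\mathcal A$ covers $U$.

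**The tree.** The nodes of depth $t$, for $0\le t\le N$, are the pairs $(t,S_1\dots S_{\lceil t/K\rceil})$ with all $S_i\in\mathcal A$. The parent of a node is obtained by decreasing $t$ by one and truncating the word if necessary. In this section depth counts edges, $|v|$ denotes the depth of $v$, and every node is its own ancestor. The tree branches only at depths divisible by $K$.

The nodes of depth $iK$, for $1\le i\le K$, are the *main* nodes. We identify them with the words of length $i$ and give them weight $w(v)=\kappa^{-i}$.

**The sites.** Let $D=U^K$ and $n=|D|$. A word $S_1\dots S_i$ is *compatible* with the site $j=(j_1,\dots,j_K)$ if $j_l\in S_l$ for all $l\le i$.

**The positions.** Take orthonormal vectors $e_u$ and $e_j$, one for each non-root node and each site. Place the site $j$ at $Ne_j$ and the node $v$ at
$$x(v)=\sum_{u}\sqrt{|v|-|u|+1}\;e_u,$$
where $u$ ranges over the non-root ancestors of $v$.

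**The facilities.** Level 1 consists of the midpoints $(Ne_j+x(v))/2$, one for each site $j$ and each leaf $v$ compatible with $j$. The nodes of depth $t$ form level $N+2-t$. A main node $v$ has opening cost $nK\,w(v)/(400a)$. All other facilities are free.

For fixed $a$ this instance has polynomial size.

### 3.2 Analysis of the reduction

Given a solution, let $Y$ be its set of open main nodes. Call a site *lucky* if some leaf compatible with it has at least $K/4$ ancestors in $Y$. Put
$$g_0=\sqrt{N^2+\tfrac12N(N+1)},\qquad g_t=\Big(\sum_{i=1}^t(\sqrt i-\sqrt{i-1})^2\Big)^{1/2}\quad(1\le t\le N),$$
and let $\Lambda=\sum_{t=0}^Ng_t$. We have $g_0\le\sqrt2N$. Since $(\sqrt i-\sqrt{i-1})^2\le1/i$, we also have $g_t\le\sqrt{1+\ln N}\le K$ for $t\ge1$. It follows that
$$\Lambda\le3N\sqrt{\ln K}.\tag{5}$$

**Lemma 6.** *In the No case, the fraction of lucky sites is at most $32\,w(Y)/K^2+1/4$.*

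**Lemma 7.** *Every site has connection cost at least $\Lambda$. Equality holds if it goes through its own midpoint to a compatible leaf and then follows the tree to the root. A site that is not lucky has connection cost at least $\Lambda+N/50$.*

*Proof of Theorem 3.* In the Yes case, open all free facilities and all words over the $\kappa$ covering sets. Then $w(Y)=K$, so $F^{SOL}=nN/(400a)$, and $C^{SOL}=n\Lambda$ by Lemma 7. By (5), an $(a,b)$-approximation algorithm returns a solution of cost at most $n(\Lambda+N/200)$.

In the No case every solution costs at least $n(\Lambda+N/100)$. If its opening cost is at least $nN/100$, this follows from the first statement of Lemma 7. Otherwise $w(Y)\le4aK$. By Lemma 6 at most half of the sites are then lucky, and the last statement of Lemma 7 gives the bound.

The algorithm would therefore distinguish the two cases. The coordinates can be made rational: each point has at most $N+1$ nonzero coordinates, so rounding to a precision depending only on $a$ changes the length of every route by less than $N/2000$. This preserves the gap. □

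*Proof of Lemma 6.* Let $r=K/4$. Treat the root as the empty word $\emptyset$, with $w(\emptyset)=1$ and $\emptyset\notin Y$. Define a number $p_v$ for each word $v$, starting from the leaves. Put $z_v=\kappa^{-1}\sum_{S\in\mathcal A}p_{vS}$, with $z_v=0$ at a leaf. Let $p_v=1$ if $v$ has at least $r$ ancestors in $Y$, and let $p_v=1-e^{-z_v}$ otherwise.

We first show that the fraction of lucky sites is at most $p_\emptyset+1/4$. For a uniformly random site $j$, let $Z_i$ be the product of $1-p_v$ over the words $v$ of length $i$ compatible with $j$. Then $Z_0=1-p_\emptyset$, and $Z_K$ is the indicator that $j$ is not lucky.

Condition on $j_1,\dots,j_i$, and let $V$ be the set of compatible words of length $i$. Put $y_S=\prod_{v\in V}(1-p_{vS})$. Form a random family $\mathcal B$ by taking each $S$ independently with probability $1-y_S$. Then $Z_{i+1}=\prod_{S\ni j_{i+1}}y_S$ is the probability that $\mathcal B$ misses $j_{i+1}$. Also $\mathbb E|\mathcal B|\le\kappa\sum_{v\in V}z_v$. The No condition and Jensen's inequality give
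$$\mathbb E[Z_{i+1}\mid j_1,\dots,j_i]\ge\mathbb E\,e^{-|\mathcal B|/\kappa}-\eta\ge\prod_{v\in V}e^{-z_v}-\eta\ge Z_i-\eta.$$
Hence $\mathbb EZ_K\ge1-p_\emptyset-K\eta$, as claimed.

It remains to bound $p_\emptyset$. We use a version of the conductance estimate for percolation on trees [18]. Let $r_v$ be $r$ minus the number of proper ancestors of $v$ in $Y$. Let $Y_v$ be the set of members of $Y$ that have $v$ as an ancestor. We prove by induction from the leaves that
$$r_v^2\,w(v)\,p_v\le2w(Y_v)\qquad\text{whenever }r_v\ge1.\tag{6}$$
Note that $w(v)z_v=\sum_Sw(vS)p_{vS}$.

If $v\notin Y$, then $p_v\le z_v$ and $r_{vS}=r_v$, so (6) follows from the induction hypothesis. If $v\in Y$ and $r_v=1$, then (6) is immediate. If $v\in Y$ and $r_v\ge2$, then $r_{vS}=r_v-1$ and
$$r_v^2p_v=r_v^2(1-e^{-z_v})\le r_v^2\,\frac{2z_v}{2+z_v}\le2+(r_v-1)^2z_v.$$
The first inequality is equivalent to $\tanh(z_v/2)\le z_v/2$, and the second is the Cauchy–Schwarz inequality. Multiplying by $w(v)$ and using the induction hypothesis gives (6).

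At the root, (6) reads $p_\emptyset\le2w(Y)/r^2=32w(Y)/K^2$. □

*Proof of Lemma 7.* Let the service path of $j$ be $(z,v_N,\dots,v_0)$, where $|v_t|=t$ and $z=(Ne_{j'}+x(v'))/2$. All leaves have the same norm, so direct expansion gives
$$c(j,z)^2=\frac{g_0^2}4+\frac{\|Ne_j-Ne_{j'}\|^2}2,\qquad c(z,v_N)^2=\frac{g_0^2}4+\frac{\|x(v_N)-x(v')\|^2}2.\tag{7}$$
Let the deepest common ancestor of $v_t$ and $v_{t-1}$ have depth $t-1-s_t$. Summing separately over the coordinates that these nodes do and do not share, we get
$$c(v_t,v_{t-1})^2=\big(g_t^2-g_{s_t+1}^2\big)+(s_t+1)^2\ge g_t^2+s_t^2,\tag{8}$$
with equality when $s_t=0$. The first two statements follow from (7) and (8).

Now suppose that $j$ is not lucky.

*Case 1: at least $K/2$ main ancestors of $v_N$ are closed.* Suppose the ancestor of depth $iK$ is closed. It then differs from $v_{iK}$. So for some $t>iK$ the nodes $v_t$ and $v_{t-1}$ have different ancestors of depth $iK$. As the tree branches only at multiples of $K$,
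$$[(i-1)K,\,iK]\subseteq[t-1-s_t,\,t-1].$$
A given $t$ can arise in this way for at most $\lfloor s_t/K\rfloor$ indices $i$. Hence the values $s_t$ with $s_t\ge K$ sum to at least $N/2$.

For these values $s_t\ge g_t$, so (8) gives $c(v_t,v_{t-1})\ge g_t+(\sqrt2-1)s_t$. The excess over $\Lambda$ is at least $(\sqrt2-1)N/2>N/50$.

*Case 2: more than $K/2$ main ancestors of $v_N$ are open.* If $j'\ne j$, the first expression in (7) equals $g_0^2/4+N^2$.

If $j'=j$, then $v'$ is compatible with $j$ and has fewer than $K/4$ open main ancestors. Thus more than $K/4$ main ancestors of $v_N$ are not ancestors of $v'$. The deepest common ancestor of the two leaves has depth $N-s$ with $s\ge N/4$, and
$$\|x(v_N)-x(v')\|^2=s(s+1)\ge N^2/16.$$

In both situations one of the expressions in (7) is at least $g_0^2/4+N^2/32$. Since $g_0^2/4\le N^2/2$, the excess over $\Lambda$ is at least $(\sqrt{17/32}-\sqrt{1/2})N>N/50$. □

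We remark that Theorem 2 needs some assumption on the metric. Omit the midpoints and use the shortest path metric in which tree edges have length 1 and each site is joined to its compatible leaves by edges of length $N$. A step of the service path now has length $2s_t+1$. Lemma 7 holds with $\Lambda=2N$, because the excess is at least $N$ in Case 1 and at least $N/2$ in Case 2. The same proof then shows that, unless $P=NP$, metric $k$-LFLP with unbounded $k$ has no $(a,\,1+1/800)$-approximation algorithm for any constant $a$. We have not optimized this constant.

## 4 The path reduction algorithm in Euclidean space

Theorem 2 does not improve the ordinary approximation ratio, since its opening factor is large. In this section we obtain such an improvement from a sharper analysis of algorithm Path Reduction&Greedy of [3].

### 4.1 Description of the algorithm

Fix $\delta\ge1$ and put $a=1+\ln\delta$. For each $i\in\mathcal F_1$ and $t\in\{1,\dots,n\}$, let $p(i,t)$ be a path starting at $i$ that minimizes $af(p)+t\,c(p)$. These paths are the facilities of a UFLP instance $\mathcal S$, with opening costs $f(p)$ and connection costs $c(j,p)$. This is the reduction of [3] with parameters $(a,1)$. Every solution of $\mathcal S$ yields a solution of the original instance of no greater cost.

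The instance $\mathcal S$ is solved by algorithm Greedy [14, 19], which has two phases.

**Phase 1.** The budgets $B_j$ of the unconnected sites grow from zero at unit rate. An unconnected site offers $\max\{B_j-c(j,p),0\}$ to each facility $p$. A connected site offers what it would save by switching to $p$. When the offers to a closed facility $p$ reach $\delta f(p)$, it opens, and the sites with positive offers connect to it. A site also connects when its budget reaches its cost to an open facility.

**Phase 2.** A parameter $\theta$ decreases from $\delta$ to 1. Whenever opening some $p$ would save $\theta f(p)$ in connection cost, it is opened and the sites are reassigned.

### 4.2 Analysis of the algorithm

**Theorem 4.** *For every $\delta\ge1$, the above algorithm is a*
$$\Big(1+\ln\delta,\ \ 1+\sqrt2+\frac1{\sqrt2\,\delta}\Big)\text{-approximation algorithm}$$
*for Euclidean $k$-LFLP, with $k$ and the dimension arbitrary.*

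Taking $\delta=4.77$, we obtain

**Corollary 2.** *Euclidean $k$-LFLP has a combinatorial 2.563-approximation algorithm for all $k$ and all dimensions.* □

In [3] the loss of the reduction is multiplied by the loss of Greedy. The next lemma lets us add them instead. It follows the analysis of [14, 19] but keeps the distances between sites in the bound.

**Lemma 8.** *Let $J_1,\dots,J_r$ be a partition of $D$ and let $p_1,\dots,p_r$ be facilities of $\mathcal S$. Put*
$$F^\circ=\sum_lf(p_l),\qquad C^\circ=\sum_l\sum_{j\in J_l}c(j,p_l),\qquad W=\sum_l\frac1{2|J_l|}\sum_{i,j\in J_l}c(i,j).$$
*Then Greedy returns a solution of cost at most $aF^\circ+C^\circ+W/\delta$.*

The geometry enters through the following estimates.

**Lemma 9.** *Let $x_1,\dots,x_s\in\mathbb R^d$ satisfy $\|x_j\|\le d_j$. Let $\mu$ and $H$ be the arithmetic and harmonic means of the $d_j$, with $H=0$ if some $d_j=0$. Then*

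(i) *some index $i$ satisfies* $d_i+\frac1s\sum_j\|x_i-x_j\|\le H+\sqrt2\,\mu$;

(ii) $\frac1{s^2}\sum_{i,j}\|x_i-x_j\|\le(3\mu-H)/\sqrt2$.

*Proof of Theorem 4.* Let $SOL$ be any solution. By Lemma 1 we may assume that it consists of disjoint trees, and we partition $D$ accordingly.

Consider a tree $T$ serving $s$ sites. Place the origin at its root and apply Lemma 9 to these sites, with $d_j=c(j,\varphi(j))$. Let $i$ be the site given by (i), and let $v$ be the first facility of $\varphi(i)$. Associate with $T$ the facility $p=p(v,s)$ of $\mathcal S$. By the choice of $p(v,s)$ and the triangle inequality,
$$af(p)+\sum_jc(j,p)\le af(\varphi(i))+\sum_j\big(c(j,i)+d_i\big)\le af(T)+s(H+\sqrt2\mu).$$
By (ii), the contribution of $T$ to the bound in Lemma 8 is at most
$$af(T)+s\Big(H+\sqrt2\mu+\frac{3\mu-H}{2\sqrt2\,\delta}\Big).$$
This expression increases with $H$, and $H\le\mu$. It is therefore at most
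$$af(T)+\Big(1+\sqrt2+\frac1{\sqrt2\,\delta}\Big)\sum_jd_j.$$
Summing over the trees completes the proof. □

*Proof of Lemma 8.* Fix a part and its facility $p$. Number the sites of the part $1,\dots,s$ so that their final budgets satisfy $B_1\le\dots\le B_s$.

Consider a time $t<B_i$ in Phase 1. An unconnected site $j$ offers at least $t-c(j,p)$ to $p$. If $j$ is connected to a facility $p'$, then $j<i$ and
$$t\le c(i,p')\le c(i,j)+c(j,p'),$$
because $i$ is still unconnected. Such a site offers at least $t-c(i,j)-c(j,p)$.

The offers to $p$ total at most $\delta f(p)$; if $p$ is already open, they all vanish. Letting $t$ tend to $B_i$ gives
$$sB_i\le\delta f(p)+\sum_{j=1}^sc(j,p)+\sum_{j<i}c(i,j).$$
This also holds when $B_i=0$. Averaging over $i$ and summing over the parts, we get
$$\sum_{j\in D}B_j\le\delta F^\circ+C^\circ+W.\tag{9}$$

Let $F(\theta)$ and $C(\theta)$ be the opening and connection costs during Phase 2, and put $\Phi(\theta)=F(\theta)+C(\theta)/\theta$. The budgets pay exactly for the scaled opening costs and the connection costs of Phase 1, so $\Phi(\delta)=\sum_jB_j/\delta$.

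At parameter $\theta$, no facility $p$ would save more than $\theta f(p)$. Applying this to $p_1,\dots,p_r$ gives $C(\theta)\le C^\circ+\theta F^\circ$. Opening a facility does not increase $\Phi$. Hence, by (9), the final cost satisfies
$$\Phi(1)\le\Phi(\delta)+\int_1^\delta\frac{C^\circ+\theta F^\circ}{\theta^2}\,d\theta\le(1+\ln\delta)F^\circ+C^\circ+\frac W\delta.\qquad\square$$

*Proof of Lemma 9.* By continuity we may assume that all $d_j$ are positive.

(i) The numbers $\nu_i=H/(sd_i)$ sum to 1. They satisfy $\sum_i\nu_id_i=H$ and $\sum_i\nu_id_i^2=H\mu$. Consequently
$$\sum_{i,j}\nu_i\nu_j\|x_i-x_j\|^2\le2\sum_i\nu_i\|x_i\|^2\le2H\mu.$$
By the Cauchy–Schwarz inequality,
$$\sum_i\frac{\nu_i}s\sum_j\|x_i-x_j\|=\frac1H\sum_{i,j}\nu_i\nu_jd_j\|x_i-x_j\|\le\frac{\sqrt{H\mu}\,\sqrt{2H\mu}}H=\sqrt2\mu.$$
So (i) holds on average when $i$ is drawn from $\nu$.

(ii) Let $i$ and $j$ be independent uniform indices. We have
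$$\mathbb E\frac{\langle x_i,x_j\rangle}{d_i+d_j}=\int_0^\infty\big\|\mathbb E\,e^{-td_i}x_i\big\|^2dt\ge0.$$
Together with Jensen's inequality, this gives
$$\mathbb E\frac{\|x_i-x_j\|^2}{d_i+d_j}\le\mathbb E\frac{d_i^2+d_j^2}{d_i+d_j}=2\mu-\mathbb E\frac2{1/d_i+1/d_j}\le2\mu-H.$$
By the Cauchy–Schwarz inequality,
$$\big(\mathbb E\|x_i-x_j\|\big)^2\le2\mu(2\mu-H)\le(3\mu-H)^2/2.\qquad\square$$

Finally, the term $1+\sqrt2$ is inherent in the reduced instance. Take $k=2$, and place $n$ sites at orthonormal vectors, each together with a free facility of level 1. Put one facility of level 2, with opening cost 2, at the origin. The optimum is $n+2$, while every solution of $\mathcal S$ costs at least $(1+\sqrt2)n$. We do not know the best ordinary approximation ratio for Euclidean $k$-LFLP.
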